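\documentclass{article}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amsthm}

\title{A one-inequality proof of convergence in consensus processes with positive diagonals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\n}{\underline n}
\newcommand{\N}{\mathbb N}
\newcommand{\Ci}{\mathcal{I}}
\newcommand{\Cj}{\mathcal{J}}
\newcommand{\minp}{\operatorname{min}^{+}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\maketitle

\begin{abstract}
We give a short, self-contained proof of Lorenz's theorem on backward
products of row-stochastic matrices with positive diagonals. It says
that, if the positive minima of certain subproducts have a divergent
sum, then every essential class reaches consensus and the weight on
inessential indices vanishes.

Earlier proofs treat the two conclusions separately, with a coefficient
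of ergodicity for the first and a matrix norm for the second. We obtain
both from one telescoping inequality for the largest entry of a column.
A later extension of the theorem then follows by summing over a row.
\end{abstract}

\section{Introduction}

Suppose that each of $n$ agents holds a real number as an opinion and
repeatedly replaces it by a weighted average of the opinions in the
group. With constant weights this is DeGroot's model \cite{DeGroot}.
With weights that vary in time it leads to backward products of
row-stochastic matrices \cite{ChatterjeeSeneta}.

Lorenz \cite[Theorem 2]{Lorenz2006} described these products when every
agent always keeps some weight on its own opinion. The agents divide
into closed groups and a remainder. Under a divergence condition on the
weights, each group comes to agree and the remainder loses its
influence. His proof separates the diagonal blocks of the product. For
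a closed group it combines the submultiplicativity of a coefficient of
ergodicity, quoted from the literature, with monotonicity of the column
extremes and an estimate of an infinite product. For the remainder it
runs a second contraction argument in the row-sum norm. The proofs in
\cite{Lorenz2007,Lorenz2011} are the same, and \cite{Lorenz2011} adds a
third argument for agents who depend on only one group.

For a single group, short proofs are known. The classical one goes back
to Markov \cite{Markov} and shrinks the distance between the highest and
the lowest opinion. It is used with time-dependent weights in
\cite[Section III]{OPS}, for example. Stenflo \cite{Stenflo} gives a
proof by random iteration of functions. Inserted into Lorenz's proof,
such arguments replace the coefficient of ergodicity, but the remainder
still needs its own treatment. In related work, consensus and
containment are studied together through a general theory of averaging
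inequalities \cite{PCC}, and consensus of a network is reduced to
consensus of a generating set of agents \cite{Generating}.

Our proof is a variant of Markov's argument which covers all agents at
once. With several groups the highest opinion need not approach the
lowest. We therefore compare it with \emph{the largest of the group
minima}. This quantity never decreases, and every agent listens to
somebody whose opinion does not exceed it. These two facts suffice. The
choice of this quantity is our contribution. For a single group without
remainder the proof reduces to the classical one.

\section{Consensus Processes}

We keep the notation of \cite{Lorenz2006}. Write $\n:=\{1,\dots,n\}$ and
$\N:=\{0,1,\dots\}$. Throughout, $(A(t))_{t\in\N}$ is a sequence of
row-stochastic $n\times n$ matrices with positive diagonals. Its
\emph{accumulations} are
\[
A(t,s):=A(t-1)\cdots A(s)\quad (s<t),\qquad A(s,s):=I .
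\]
A \emph{consensus process} is a sequence of vectors with
$x(t+1)=A(t)x(t)$. A \emph{consensus matrix} is a row-stochastic matrix
whose rows coincide. The smallest positive entry of a matrix $B$ is
written $\minp B$.

Section \ref{sec:diag} constructs the time steps to which the theorem
refers. Section \ref{sec:conv} proves the theorem, and section
\ref{sec:disc} comments on its hypotheses. None of the proofs relies on
a cited result.

\section{The positive diagonal}\label{sec:diag}

For nonnegative matrices, $(BC)_{uv}$ is at least $b_{uu}c_{uv}$ and at
least $b_{uv}c_{vv}$. Since the diagonals are positive, we get:
\begin{equation}\label{eq:grow}
\text{a positive entry of $A(t,s)$ stays positive if $t$ is raised or
$s$ is lowered.}
\end{equation}

Call time steps $0<t_0<t_1<\dots$ \emph{saturated} if all
$A(t_{i+1},t_i)$ have the same zero pattern and the relation
\[
u\to v \quad:\Longleftrightarrow\quad A(t_1,t_0)_{uv}>0
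\]
is transitive. Their existence is the content of
\cite[Proposition 1]{Lorenz2006}. We prove it with the familiar device
of keeping the connections that recur forever, as in \cite{Moreau,BHOT}.

\begin{proposition}\label{prop:times}
Saturated time steps exist.
\end{proposition}

\begin{proof}
Call a position $(u,v)$ \emph{recurrent} if for every $s$ there is a
$t>s$ with $A(t,s)_{uv}>0$. There are finitely many positions. So by
(\ref{eq:grow}) we can choose $t_0>0$ such that accumulations starting
at $t_0$ or later vanish at all other positions. Given $t_i$, again by
(\ref{eq:grow}) we can choose $t_{i+1}>t_i$ such that $A(t_{i+1},t_i)$
is positive at all recurrent positions. This gives a common zero
pattern. If $(u,v)$ and $(v,w)$ are recurrent, then so is $(u,w)$,
because
\begin{equation}\label{eq:trans}
A(t_2,t_0)_{uw}\ge A(t_2,t_1)_{uv}\,A(t_1,t_0)_{vw}>0 .
\end{equation}
\end{proof}

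The particular time steps built in \cite{Lorenz2006} are saturated as
well. They have a common pattern, and $t_1$ is chosen there so that
$A(t,t_0)$ gains no positive entries after $t=t_1$. Hence
(\ref{eq:trans}) gives transitivity.

Now fix any saturated time steps and put $N(u):=\{v : u\to v\}$. Then
$u\in N(u)$, and $v\in N(u)$ implies $N(v)\subseteq N(u)$. An index $v$
is \emph{essential} if $w\to v$ for all $w\in N(v)$. In that case $N(v)$
is its \emph{essential class}. The essential classes
$\Ci_1,\dots,\Ci_g$ are disjoint, and $\Cj$ denotes the set of the
remaining, \emph{inessential} indices. We use two standard facts.

\begin{itemize}
\item[(a)] \emph{For $t\ge s\ge t_0$, row $u$ of $A(t,s)$ vanishes
outside $N(u)$. In particular, rows in $\Ci_k$ vanish outside $\Ci_k$.}

For the products $A(t_i,t_0)$ this follows from transitivity, and it
passes to their subproducts by (\ref{eq:grow}).

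\item[(b)] \emph{Every $N(u)$ contains an essential class.}

Take $v\in N(u)$ with $N(v)$ smallest. Then $N(w)=N(v)\ni v$ for all
$w\in N(v)$, so $v$ is essential.
\end{itemize}

In terms of agents, the essential classes listen only to themselves,
and between $t_i$ and $t_{i+1}$ everybody hears all members of at least
one of them.

\section{Convergence}\label{sec:conv}

\begin{theorem}[Lorenz \cite{Lorenz2006}]\label{thm}
Let $0<t_0<t_1<\dots$ be saturated, and order the indices as
$\Ci_1,\dots,\Ci_g,\Cj$. Suppose that
$\minp A(t_{i+1},t_i)\ge\delta_i$ for all $i$ and that
$\sum_i\delta_i=\infty$. Then there are consensus matrices
$K_1,\dots,K_g$ such that in $A(t,0)=A(t,t_0)A(t_0,0)$ the first factor
satisfies
\[
A(t,t_0)\longrightarrow
\left[\begin{array}{ccc|c}
K_1 & & 0 & 0\\
 & \ddots & & \vdots\\
0 & & K_g & 0\\ \hline
 & \ast & & 0
\end{array}\right]
\qquad (t\to\infty)
\]
in every entry outside the block $\ast$, which need not converge.
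\end{theorem}

\begin{proof}
We may assume $\delta_i\ge0$. Fix $j\in\n$. For $t\ge t_0$ let $x(t)$ be
column $j$ of $A(t,t_0)$, so that $x(t+1)=A(t)x(t)$, and put
\[
M(t):=\max_{v\in\n}x_v(t),\qquad
m(t):=\max_{1\le k\le g}\ \min_{v\in\Ci_k}x_v(t).
\]
Then $0\le m(t)\le M(t)\le1$. Averaging cannot raise $M$. It cannot
lower $m$, because by (a) each essential class averages within itself.

Let $B:=A(t_{i+1},t_i)$ and choose $u$ with $x_u(t_{i+1})=M(t_{i+1})$.
By (b) there is a $v\in N(u)$ with $x_v(t_i)\le m(t_i)$, and
$b_{uv}\ge\delta_i$. Keeping only the term $w=v$ of a sum of nonnegative
terms, we get
\begin{equation}\label{eq:key}
M(t_i)-M(t_{i+1})=\sum_{w}b_{uw}\bigl(M(t_i)-x_w(t_i)\bigr)
\ \ge\ \delta_i\bigl(M(t_i)-m(t_i)\bigr).
\end{equation}
The left sides sum to at most $1$, while $\sum_i\delta_i=\infty$. So the
monotone sequences $M(t)$ and $m(t)$ have the same limit $\pi_j$.

By (a), $x(t)$ vanishes on every essential class that does not contain
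$j$. If $j\in\Cj$, this gives $m(t)=0$, so the whole column tends to
zero. If $j\in\Ci_k$, it gives $m(t)=\min_{v\in\Ci_k}x_v(t)$, so the
entries in $\Ci_k$ lie between $m(t)$ and $M(t)$ and tend to $\pi_j$.
Hence the $k$-th diagonal block, which is row-stochastic by (a), tends
to a consensus matrix $K_k$ with rows $(\pi_j)_{j\in\Ci_k}$.
\end{proof}

Because $M$ is the maximum over all indices, the proof also bounds the
block $\ast$. This yields the extension in \cite[Theorem 2]{Lorenz2011}
with no further estimate.

\begin{proposition}\label{prop:one}
In theorem \ref{thm}, let $\Ci_k$ be the only essential class in $N(u)$.
Then row $u$ of $A(t,t_0)$ tends to the common row of $K_k$, extended by
zeros. In particular, $A(t,0)$ tends to a consensus matrix if $g=1$.
\end{proposition}

\begin{proof}
Let $M_j(t)$ be the maximum of column $j$ of $A(t,t_0)$. By (a) and
$\Ci_k\subseteq N(u)\subseteq\Ci_k\cup\Cj$,
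\[
\sum_{j\in N(u)}\bigl(M_j(t)-A(t,t_0)_{uj}\bigr)
=\sum_{j\in N(u)}M_j(t)-1
\longrightarrow\sum_{j\in\Ci_k}\pi_j-1=0 .
\]
The terms on the left are nonnegative, so $A(t,t_0)_{uj}\to\pi_j$ for
$j\in N(u)$. The other entries of the row are zero.
\end{proof}

An agent who listens to two groups can oscillate, as remarked in
\cite{Lorenz2005}. For $n=3$, let the first two rows of $A(t)$ be those
of the identity, and let the third alternate between
$(\frac12,0,\frac12)$ and $(0,\frac12,\frac12)$. The theorem applies
with $t_i=2i+2$ and $\delta_i=\frac14$. The entry $A(t,t_0)_{31}$ is
updated alternately by $y\mapsto(1+y)/2$ and $y\mapsto y/2$, so it has
the two limit points $\frac23$ and $\frac13$.

\section{Discussion on the conditions of the theorem}\label{sec:disc}

\subparagraph{The lower bounds}
Inequality (\ref{eq:key}) uses $b_{uv}\ge\delta_i$ only for essential
$v$. So it is enough that $\delta_i$ bounds the positive entries in the
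essential columns. The product bound of the earlier proofs is also
retained: since $m$ does not decrease, (\ref{eq:key}) gives
$M(t)-m(t)\le\prod_{i<r}(1-\delta_i)$ for $t\ge t_r$.

\subparagraph{Intercommunication intervals}
Suppose that $\minp A(t)\ge\delta>0$ for all $t$ and that
$t_{i+1}-t_i\le b+a\log i$ for $i\ge1$. A positive entry of a product of
$\ell$ factors is then at least $\delta^\ell$, so we may take
$\delta_i=\delta^{b}\,i^{-a\log(1/\delta)}$ for $i\ge1$. The theorem
therefore applies when $a\log(1/\delta)\le1$. This is the criterion of
\cite[Corollary 4]{Lorenz2011}, and it includes the growth like
$\log\log i$ allowed in \cite{Lorenz2006}.

\subparagraph{Transitivity}
Transitivity is derived in the proof of \cite[Proposition 1]{Lorenz2006}
and is part of the statement in \cite{Lorenz2011}. The statement in
\cite{Lorenz2006} lists slightly less. It gives a common zero pattern
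that is lower block triangular with respect to classes
$\Ci_1,\dots,\Ci_p$. The diagonal blocks are positive, every other block
is positive or zero, and block row $l$ has a positive off-diagonal block
exactly when $l>g$. Theorem \ref{thm} remains true for arbitrary time
steps with only these properties, by the same inequality.

To see this, put $S_l:=\Ci_1\cup\dots\cup\Ci_l$. By (\ref{eq:grow}),
each $A(t)$ with $t\ge t_0$ vanishes wherever the common pattern does.
So each $S_l$ averages within itself. On $S_g$ the pattern is
transitive, and theorem \ref{thm} gives $K_1,\dots,K_g$. Now let $x(t)$
be a column of $A(t,t_0)$ with index in $\Cj$. It vanishes on $S_g$.
Suppose that it tends to zero on $S_l$, where $g\le l<p$, and let $m$
and $M$ now be its maxima over $S_l$ and $S_{l+1}$. Every row of
$A(t_{i+1},t_i)$ in $S_{l+1}$ has a positive entry in $S_l$, so
(\ref{eq:key}) holds. As $M$ does not increase, summing gives
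$\lim M=\lim m=0$. By induction $x(t)\to0$.

\section{Conclusion}

The largest entry of a column and the largest of its minima over the
essential classes move monotonically towards each other, and inequality
(\ref{eq:key}) forces them to meet. Consensus in the essential classes,
the decay of the inessential columns and the extension of
\cite{Lorenz2011} are all read off from this common limit. The
coefficient of ergodicity, the matrix norm, the infinite product
estimate and the separate contraction arguments for different blocks
are no longer needed.

\end{document}
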